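# Pattern Recognition Procedures with Class Density Estimates When the Densities Need Not Exist

Claude

*Autonomous unpublished manuscript*

Abstract—**A class density estimate can be smoothed according to the size of its own class (original form) or of the whole learning sequence (modified form). We determine what becomes of the original procedures when class densities need not exist, for monotone radial kernels and monotone smoothing sequences. The Rosenblatt-Parzen procedure is Bayes risk consistent for all distributions if and only if its kernel is continuous and its bandwidth is slowly varying. For power bandwidths, an entropy condition characterizes the distributions of the observation on which it is consistent. Its best distribution-free rate for Hölder posterior probabilities is $1/\log n$ in every dimension. The Loftsgaarden-Quesenberry procedure is never consistent for all distributions, whereas the orthogonal series procedure is so for suitable orthonormal systems.**

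## I. Introduction

Greblicki [8] derived pattern recognition procedures from the Rosenblatt-Parzen (RP), Loftsgaarden-Quesenberry (LQ), and orthogonal series (OS) density estimates, each in two forms. In the original form, the smoothing parameter of a class depends on the number $N_i$ of its observations. In the modified form, it depends on the overall sample size $n$. His consistency theorems assume class densities and are the same for both forms.

For modified procedures, densities have proved unnecessary. Consistency for all distributions was established for nearest neighbor rules by Stone [15], and for kernel rules by Devroye and Wagner [6] and Spiegelman and Sacks [14]; see also [2], [5], [9]. Schafgans and Zinde-Walsh [13] give recent limit theory for kernel regression with singular regressors. All these results use one smoothing parameter for the whole sample.

The original RP procedure is known to be consistent for all class densities [3], and Hall and Kang [10] studied the choice of separate bandwidths for smooth densities. Separate bandwidths are also standard in software [7]. It is known that a kernel density estimate diverges on a submanifold [12], but this says little about classification, since the modified estimates diverge as well. To our knowledge, it has not been asked whether the original procedures can also do without densities.

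In this correspondence we answer that question for all three estimates. Theorem 1 finds all distributions of the observation on which the RP procedure with a power bandwidth is consistent. They include some singular distributions and exclude some of full dimension. Theorem 2 characterizes the universally consistent RP procedures; neither a power bandwidth nor the window kernel is allowed. Theorem 3 shows that replacing $N_i$ by $n$ improves the best distribution-free rate from logarithmic to polynomial. Theorems 4 and 5 give a negative answer for the LQ procedure and a positive one for the OS procedure.

## II. Preliminaries

Let $(\theta,X)$ take values in $\{1,\dots,M\}\times R^p$. Denote by $\mu$ the distribution of $X$, and put $p_i=P\{\theta=i\}$ and $\eta_i(x)=P\{\theta=i\mid X=x\}$. The learning sequence consists of $n$ independent copies of $(\theta,X)$, and $X^i_1,\dots,X^i_{N_i}$ are its observations from class $i$. The expected error probability of a procedure $\{\psi_n\}$ exceeds the Bayes risk by

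$$E\{\max_i\eta_i(X)-\eta_{\psi_n(X)}(X)\}. \tag{1}$$

The procedure is *consistent* if (1) tends to zero. It is *consistent on $\mu$* if this holds for all $M$ and all $\eta_1,\dots,\eta_M$. It is *universally consistent* if it is consistent on every $\mu$.

Fix a norm on $R^p$ and a vector $v$ with $\|v\|=1$. Write $K_r(x)=r^{-p}K(x/r)$. The original RP procedure selects a class maximizing

$$T_i(x)=\sum_{l=1}^{N_i}K_{h(N_i)}(x-X^i_l). \tag{2}$$

The original LQ procedure minimizes

$$R_i^p(k(N_i))/k(N_i), \tag{3}$$

where $R_i(k)$ is the distance from $x$ to its $k$th nearest neighbor in class $i$. The original OS procedure maximizes

$$\sum_{k=0}^{q(N_i)}\sum_{l=1}^{N_i}g_k(x)g_k(X^i_l), \tag{4}$$

where $\{g_k\}$ is a complete orthonormal system in $L^2(R^p)$ of everywhere defined Borel functions. These are procedures (11), (14), and (16) of [8]. Their modified forms use $h(n)$, $k(n)$, and $q(n)$. Empty classes are never selected, and ties are broken arbitrarily.

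The following assumptions hold throughout.

- $K(x)=\kappa(\|x\|)$, where $\kappa\ge0$ is nonincreasing, $\kappa(0)=\kappa(0+)<\infty$, and $\int K=1$. Consequently $s^p\kappa(s)\to0$ as $s\to\infty$.
- $h(n)$ is positive and nonincreasing, $h(n)\to0$, and $nh^p(n)\to\infty$.
- $k(n)\le n$ and $q(n)$ are nondecreasing positive integers which tend to infinity and are $o(n)$.

For real $t\ge1$ put $h(t)=h(\lfloor t\rfloor)$, and likewise for $k$ and $q$. A sequence $h$ is *regularly varying with index $-\alpha$* if $h(ct)/h(t)\to c^{-\alpha}$ as $t\to\infty$ for every $c>0$. It is *slowly varying* if $\alpha=0$. The letter $C$ denotes constants independent of $n$ and of the distribution.

The function

$$F_r=K_r*\mu$$

is positive on the support of $\mu$, and $r^pF_r$ is nondecreasing in $r$. Let $Q_j(x)$ be the half-open dyadic cube of side $2^{-j}$ containing $x$, and put

$$H_j(x)=2^{jp}\mu(Q_j(x)).$$

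We use the translation invariant norm

$$[\varphi]_r=\int\sup_{|z|_\infty<r}|\varphi(x+z)|\,dx .$$

It is nondecreasing in $r$. Moreover $[K]_1<\infty$, $[r^{-p}\varphi(\cdot/r)]_r=[\varphi]_1$, and $[\varphi*\nu]_r\le[\varphi]_r|\nu|(R^p)$ for every finite signed measure $\nu$. The first lemma is a version of the covering lemma of Devroye and Krzyżak [5].

*Lemma 1:* For every Borel function $\varphi$,

$$\int\frac{|\varphi|}{F_r}\,d\mu\le C[\varphi]_r,\qquad \int\frac{|\varphi|}{H_j}\,d\mu\le[\varphi]_{2^{-j}}.$$

*Proof:* Choose $a\in(0,1]$ and $c>0$ with $K\ge c$ on $[-a,a]^p$. Partition $R^p$ into half-open cubes $Q$ of side $ar$. On $Q$ we have $F_r\ge cr^{-p}\mu(Q)$, so the first integral is at most

$$c^{-1}r^p\sum_Q\sup_Q|\varphi|\le c^{-1}a^{-p}[\varphi]_r.$$

The second inequality follows in the same way from the dyadic partition. ■

We also need two consequences of Besicovitch's differentiation theorem; see [2]. For $\mu$-almost every $x$, the balls $B(x,r)$ satisfy

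$$\liminf_{r\to0}\frac{\mu(B(x,r))}{r^p}>0,\qquad \lim_{r\to0}\frac{1}{\mu(B(x,r))}\int_{B(x,r)}|\eta_i-\eta_i(x)|\,d\mu=0. \tag{5}$$

The first part of the next lemma adapts the argument of [2], [9].

*Lemma 2:* If $p_i>0$, then

$$\frac{T_i(X)}{nF_{h(N_i)}(X)}\to\eta_i(X)\quad\text{in probability}. \tag{6}$$

Procedure (2) is consistent on $\mu$ if, for every $c>0$ and all integers $m_n\in[cn,n]$,

$$F_{h(m_n)}/F_{h(n)}\to1\quad\text{in $\mu$-measure}. \tag{7}$$

*Proof:* Fix $x$ satisfying (5), so that $\liminf_{r\to0}F_r(x)>0$. Given $\varepsilon>0$, choose $\delta$ such that the average in (5) is at most $\varepsilon$ for radii at most $\delta$. The upper level sets of $K$ are balls. Integrating over the levels gives

$$\int K_r(x-y)|\eta_i(y)-\eta_i(x)|\,d\mu(y)\le\varepsilon F_r(x)+r^{-p}\kappa(\delta/r).$$

The last term tends to zero. Hence $K_r*(\eta_i\mu)(x)/F_r(x)\to\eta_i(x)$.

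Given $N_i=m$, and with $r=h(m)$, this ratio is the mean of $p_iT_i(x)/(mF_r(x))$. The variance is at most $\kappa(0)/(mr^pF_r(x))$, which tends to zero as $m\to\infty$. Since $N_i/n\to p_i$, (6) follows.

Under (7), the independence of $X$ and $N_i$ allows us to replace $F_{h(N_i)}$ by $F_{h(n)}$ in (6). The denominator is then common to all classes, and (1) tends to zero. ■

## III. Kernel Estimates with Power Bandwidths

Define

$$d_j=\int\log\frac{H_{j+1}}{H_j}\,d\mu .$$

This is $p\log2$ minus the conditional entropy of $Q_{j+1}(X)$ given $Q_j(X)$, so $0\le d_j\le p\log 2$. The condition $d_j\to0$ says that the late binary digits of the coordinates of $X$ are nearly fair and nearly independent of each other and of the earlier digits.

*Theorem 1:* Let $h$ be regularly varying with index $-\alpha<0$. Procedure (2) is consistent on $\mu$ if and only if $\mu$ is a point mass or $d_j\to0$.

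The condition depends neither on $K$ nor on $\alpha$. The next lemma rests on the principle, familiar from Hochman [11], that nearly maximal entropy over a range of scales makes a measure locally nearly uniform.

*Lemma 3:* Consider a sequence of pairs $(j,r)$ along which $j\to\infty$, $2^jr$ stays bounded away from zero and infinity, and $d_{j+m}\to0$ for every fixed integer $m$. Along this sequence, $F_r/H_j\to1$ in $\mu$-measure.

*Proof:* Passing to subsequences, assume $2^jr\to t$. Average $(1-\varepsilon)K_t(ax)$ and $(1+\varepsilon)K_t(x/a)$ over $a\in[1+\varepsilon,1+2\varepsilon]$. This gives two continuous, radial, nonincreasing functions which eventually enclose $K_{2^jr}$, and whose integrals tend to one as $\varepsilon\to0$. It therefore suffices to prove $(L_s*\mu)/H_j\to1$ in $\mu$-measure, where $s=2^{-j}$ and $L$ is a continuous kernel satisfying our assumptions.

Fix $m\ge1$, identify densities with their measures, and write

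$$\begin{aligned}L_s*\mu-H_j={}&L_s*(\mu-H_{j+m})+L_s*(H_{j+m}-H_{j-m})\\&+(L_s*H_{j-m}-H_{j-m})+(H_{j-m}-H_j).\end{aligned}$$

By Lemma 1, it is enough to bound the norms $[\cdot]_s$ of the four terms.

The measures $\mu$ and $H_{j+m}$ agree on dyadic cubes of side $2^{-m}s$. The first norm is thus at most

$$\sup_{|w|_\infty\le2^{-m}}[L(\cdot-w)-L]_1 .$$

The density $H_{j-m}$ is a mixture of uniform densities on cubes of side $2^ms$. With $Z=[0,2^m)^p$, the third norm is thus at most

$$\int L(w)\,2^{-mp}[1_{Z+w}-1_Z]_1\,dw .$$

Both bounds are independent of $j$ and tend to zero as $m\to\infty$, by dominated convergence.

The second and fourth norms are at most $[L]_1\int|H_{j+m}-H_{j-m}|\,dx$ and $3^p\int|H_j-H_{j-m}|\,dx$. The Kullback-Leibler divergences of $H_{j+m}$ and of $H_j$ from $H_{j-m}$ are at most $d_{j-m}+\dots+d_{j+m-1}$. By Pinsker's inequality, these two norms tend to zero for fixed $m$. Letting $m\to\infty$ completes the proof. ■

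*Proof of Theorem 1:* If $\mu$ is a point mass, (2) selects a most frequent class and is consistent. If $d_j\to0$, apply Lemma 3 with $j=\lfloor-\log_2h(n)\rfloor$, once to $r=h(n)$ and once to $r=h(m_n)$. This gives (7).

Conversely, let the procedure be consistent on $\mu$, and let $A$ be a Borel set with $a=\min\{\mu(A),\mu(A^c)\}>0$.

*Step 1: $F_{2r}/F_r\to1$ in $\mu$-measure as $r\to0$.* Take $M=2$ and fix $p_1\in(1/2,1/2+a/4)$. Let $B$ be $A$ or $A^c$, and let $0<|\varepsilon|\le a/4$. There is a posterior probability $\eta_1$ which equals $1/2+\varepsilon$ on $B$, is constant off $B$, and has mean $p_1$. The distribution of

$$\rho_n=F_{h(N_2)}(X)/F_{h(N_1)}(X)$$

jointly with $X$ is the same for all these choices. On $\{X\in B\}$, consistency and (6) imply that $\rho_n$ is, asymptotically in probability, at most $(1+2\varepsilon)/(1-2\varepsilon)$ if $\varepsilon>0$, and at least this number if $\varepsilon<0$. Hence $\rho_n\to1$ in probability.

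Put $D_r=r^pF_r(X)$ and $\lambda'=(p_1/p_2)^\alpha$. We have shown that

$$D_{h(N_2)}/D_{h(N_1)}\to(\lambda')^p\quad\text{in probability}. \tag{8}$$

As $p_1$ varies, $\lambda'$ ranges over an interval $(1,\lambda_0)$. Fix $\lambda$ in this interval. Since $h(n+1)/h(n)\to1$, we can choose $n=n(r)$ so that $h(p_1n)/r\to(\lambda/\lambda')^{1/2}$ as $r\to0$. With probability tending to one, $[h(N_1),h(N_2)]$ then contains $[r,\lambda r]$ if $\lambda'>\lambda$, and is contained in it if $\lambda'<\lambda$.

Since $D_r$ is monotone, letting $\lambda'$ approach $\lambda$ from both sides in (8) gives $F_{\lambda r}/F_r\to1$ in $\mu$-measure. Choose $\lambda=2^{1/l}$ with $l$ a large integer, and multiply $l$ such ratios.

*Step 2: an entropy balance.* Put $\ell_j=\log(F_{2^{-j}}/H_j)$ and $c_j=\int\ell_j\,d\mu$. We have $[F_{2^{-j}}]_{2^{-j}}\le[K]_1$ and $[H_j]_{2^{-j}}\le3^p$, so Lemma 1 gives $\int e^{|\ell_j|}d\mu\le C$. Also $H_{j+1}/H_j\le2^p$ and $\int (H_j/H_{j+1})\,d\mu\le1$. All the terms of

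$$\log\frac{F_{2^{-j-1}}}{F_{2^{-j}}}=\ell_{j+1}-\ell_j+\log\frac{H_{j+1}}{H_j}$$

are therefore uniformly integrable. Thus $c_j$ is bounded and, by Step 1,

$$c_{j+1}-c_j+d_j\to0. \tag{9}$$

Uniform integrability also shows that $c_j\to0$ along every sequence of indices to which Lemma 3 applies.

*Step 3: $d_j\to0$.* Suppose not. By diagonal selection there is a sequence $j\to\infty$ along which $d_{j+m}\to d^*_m$ and $c_{j+m}\to c^*_m$ for every integer $m$, with $d^*_0>0$. By (9),

$$c^*_m-c^*_{m+1}=d^*_m\ge0 .$$

Since $c^*_m$ is bounded, $\sum_md^*_m<\infty$, and so $d^*_m\to0$ as $|m|\to\infty$.

For each $m\ne0$, adding $m$ to a sufficiently late member of our sequence gives an index $j_m\ge|m|$ with

$$|c_{j_m}-c^*_m|<1/|m|,\qquad |d_{j_m+l}-d^*_{m+l}|<1/|m|\quad\text{for }|l|\le|m|.$$

Lemma 3 applies to $j_m$ both as $m\to+\infty$ and as $m\to-\infty$. Hence $c^*_m\to0$ in both directions. Being monotone, $c^*_m$ vanishes identically. Then $d^*_0=0$, a contradiction. ■

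*Example 1:* If $\mu$ has a density, then $H_{j+1}/H_j\to1$ $\mu$-almost everywhere, and $d_j\to0$ by uniform integrability. Next let $p=1$, and let $X\in[0,1)$ have independent binary digits. If the $j$th digit equals one with probability $1/2+1/(3\sqrt j)$, then $\mu$ is singular by Kakutani's theorem, yet the procedure is consistent on it. If the digits with indices $2,4,8,\dots$ vanish and the others are fair, then $\mu$ has dimension one, yet the procedure is not consistent on it.

*Example 2:* Let $X$ have a density on an affine subspace of dimension $d<p$. Then $r^{p-d}F_r$ has a finite positive limit $\mu$-almost everywhere. By (6), the procedure asymptotically maximizes $p_i^{\alpha(p-d)}\eta_i(x)$. It thus gives frequent classes an extra weight which grows with the codimension.

## IV. Universal Consistency of Kernel Procedures

Our counterexamples to universal consistency can be taken without atoms. They come from the following category argument.

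Let $S=\{tv:0\le t\le1\}$ and $S'=\{tv:3\le t\le4\}$. Fix $\eta\in[0.4,0.6]$, $\eta\ne1/2$. For a probability measure $\nu$ on $S$, define a two-class distribution $P_\nu$ as follows. Its marginal $\mu$ is the average of $\nu$ and the uniform distribution on $S'$. Its posterior probability $\eta_1$ equals $\eta$ on $S$ and $1.4-\eta$ on $S'$. Thus $p_1=0.7$ and $p_2=0.3$.

*Lemma 4:* Let $G_n$ be an open subset of $(\{1,2\}\times(S\cup S'))^n\times S$ on which a procedure does not take the Bayes decision at the last coordinate. Put $\gamma_n(\nu)=(P_\nu^n\times\nu)(G_n)$. Suppose there is $\delta>0$ such that every finitely supported $\nu$ is a weak limit of measures $\nu_l$ with $\gamma_{n_l}(\nu_l)>\delta$ for some $n_l\to\infty$. Then the procedure is inconsistent for some $P_\nu$ with $\nu$ atomless.

*Proof:* The probability measures on $S$ form a compact metric space in the weak topology. The functions $\gamma_n$ are lower semicontinuous on it. For every $N$, the set $\bigcup_{n\ge N}\{\gamma_n>\delta\}$ is therefore open, and it is dense by assumption. The measures all of whose atoms are smaller than $1/N$ also form an open dense set. By Baire's theorem, some $\nu$ belongs to all these sets. It is atomless, and (1) exceeds $\delta|2\eta-1|/2$ infinitely often. ■

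*Theorem 2:* Procedure (2) is universally consistent if and only if $K$ is continuous and $h$ is slowly varying. Otherwise it is inconsistent for a two-class distribution with atomless $\mu$.

*Proof:* By Lemma 1,

$$\int|F_{r'}/F_r-1|\,d\mu\le C[K_{r'/r}-K]_1 .$$

If $K$ is continuous, the right side tends to zero as $r'/r\to1$, by dominated convergence. Slow variation then gives (7).

For the converse, let $\underline T_i\le T_i\le\overline T_i$ be the sums (2) computed with $\kappa(s+)$ and $\kappa(s-)$, respectively, in place of $\kappa(s)$, where $\kappa(0-)=\kappa(0)$. They are lower and upper semicontinuous. Let $G_n$ be the open set on which $\underline T_i$ of the wrong class exceeds $\overline T_i$ of the Bayes class. With probability tending to one, $0.2n\le N_2\le0.4n$ and $N_1\ge0.6n$. Let $\nu$ be finitely supported.

Suppose first that $h$ is not slowly varying. By monotonicity, there is $\lambda>1$ with $h(0.4n)/h(0.6n)\ge\lambda$ for infinitely many $n$. Choose $\eta<1/2$ with $\lambda^p\eta>1-\eta$. At an atom $x$ of $\nu$ of mass $w$, both $h^p(N_i)\underline T_i(x)/n$ and $h^p(N_i)\overline T_i(x)/n$ tend in probability to $\kappa(0)w\eta_i(x)/2$, because the rest of the support is at a positive distance. Along the chosen $n$, class 1 therefore wins, and $\gamma_n(\nu)\to1$.

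Suppose next that $h$ is slowly varying but $\kappa$ jumps at $s_0>0$. Put

$$A=\kappa(0)+\kappa(s_0-),\qquad B=\kappa(0)+\kappa(s_0+)<A,$$

and choose $\eta>1/2$ with $\eta B<(1-\eta)A$. Since $h\to0$, there are infinitely many $n$ with $h(0.6n)<h(0.4n)$. For these choose $u_n$ strictly between $s_0h(0.6n)$ and $s_0h(0.4n)$. Form $\nu_n$ by moving half of each atom of $\nu$ a distance $u_n$ within $S$. Then $\nu_n\to\nu$. At either half of an atom of mass $w$,

$$\frac{h^p(N_1)\overline T_1}{n}\le\frac{w\eta B}{4}+o_P(1),\qquad \frac{h^p(N_2)\underline T_2}{n}\ge\frac{w(1-\eta)A}{4}-o_P(1).$$

Since $h(N_1)/h(N_2)\to1$, class 2 wins, and $\gamma_n(\nu_n)\to1$. In both cases Lemma 4 applies. ■

We turn to the rate of convergence. Fix $\beta\in(0,1]$. Let $W_n$ be the supremum of (1) over all two-class distributions with $\|X\|\le1$ and

$$|\eta_1(x)-\eta_1(y)|\le\|x-y\|^\beta$$

on the support of $\mu$.

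*Theorem 3:* For every $K$ and $h$, procedure (2) satisfies

$$\limsup_{n\to\infty}\,W_n\log n\ge\frac{p}{30\beta}.$$

If $K$ is Lipschitz with compact support and $h(n)=(\log(n+2))^{-1/\beta}$, then $W_n=O(1/\log n)$.

*Proof:* Assume that $W_n\le\varepsilon/\log n$ for all large $n$. We show that $h$ must be small but can decrease only slowly. Put $u=n^{-1/3}$. In both examples below, with probability tending to one, the number of observations with each given label and location is within a factor $1\pm u$ of its mean. We work on this event.

Choose $\delta>0$ with $\kappa(\delta)\ge3\kappa(0)/4$. Put $z=\delta h(n)v$ and $\tau=\|z\|^\beta/2$. Give the points $0,z,v$ the masses $1/6,1/2,1/3$ and the values $\eta_1=1/2-\tau,\ 1/2+\tau,\ 1/2-\tau$. For large $n$ this distribution is admissible, and $p_1=p_2$. For large $n$ and all $r\in[h(n),h(n/3)]$, the point $z$ contributes at least two thirds of $F_r(0)$. Hence

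$$T_1(0)\ge(1-u)n(\tfrac12+\tfrac\tau3)F_{h(N_1)}(0),\qquad T_2(0)\le(1+u)n(\tfrac12-\tfrac\tau3)F_{h(N_2)}(0).$$

By symmetry, $F_{h(N_1)}(0)\ge F_{h(N_2)}(0)$ with probability at least $1/2-o(1)$. If $\tau\ge2u$, the decision at $0$ is then wrong, which gives $W_n\ge\tau/7$. Therefore $\tau\le\max\{2u,7W_n\}$, and

$$h^\beta(n)=O(1/\log n). \tag{10}$$

Now put $\tau=2\varepsilon/\log n$. Give the points $0,v$ equal masses and the values $\eta_1=1/2-\tau,\ 0.9+\tau$, so that $p_1=0.7$. By (10), and since $p\ge\beta$,

$$\kappa(1/h(N_2))\le\kappa(1/h(n/4))=o(h^p(n/4))=o(\tau).$$

Consequently,

$$\frac{T_1(0)}{T_2(0)}\ge\left(\frac{h(0.4n)}{h(0.6n)}\right)^p(1-4\tau-o(\tau)).$$

If the first factor were at least $1+5\tau$, the decision at $0$ would be wrong, and we would have $W_n\ge(1-o(1))\tau>\varepsilon/\log n$. Thus, for all large $n$,

$$\log\frac{h(0.4n)}{h(0.6n)}\le\frac{10\varepsilon}{p\log n}. \tag{11}$$

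For $n_j=\lceil1.4^j\rceil$, consecutive intervals $[0.4n_j,0.6n_j]$ eventually overlap. Summing (11), and using $\log1.4>1/3$, we get

$$\log(1/h(0.6n_j))\le(30\varepsilon/p)\log j+O(1).$$

By (10), the left side is at least $\beta^{-1}\log j-O(1)$. Hence $\varepsilon\ge p/(30\beta)$, which proves the lower bound.

For the upper bound, put $r=h(n)$, $r_i=h(N_i)\ge r$, and $\mu_i=\eta_i\mu/p_i$. We may assume $p_1p_2>0$. The excess (1) is at most

$$\sum_iE\int\frac{|T_i-n\eta_iF_r|}{nF_r}\,d\mu .$$

Write

$$\begin{aligned}T_i-n\eta_iF_r={}&(T_i-N_iK_{r_i}*\mu_i)+N_i(K_{r_i}-K_r)*\mu_i\\&+(N_i-np_i)K_r*\mu_i+n\big(K_r*(\eta_i\mu)-\eta_iF_r\big),\end{aligned} \tag{12}$$

where the first two terms are zero if $N_i=0$.

Given $N_i$, the first term is centered and has variance at most $n\kappa(0)r^{-p}K_{r_i}*\mu_i$. By the Cauchy-Schwarz inequality, its conditional contribution is at most

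$$\left(\int\frac{K_{r_i}*\mu_i}{F_r}\,d\mu\right)^{1/2}\left(\frac{\kappa(0)}{nr^p}\int\frac{d\mu}{F_r}\right)^{1/2}\le C(nr^p)^{-1/2}.$$

Here Lemma 1 was applied to $K_{r_i}*\mu_i$, using $[K_{r_i}]_r\le[K]_1$, and to the indicator of the unit ball. The third term contributes at most $Cn^{-1/2}$ by Lemma 1. The fourth contributes at most $Cr^\beta$ by the Hölder condition.

For the second term, $|\partial_sK_s(x)|\le Cs^{-p-1}1_{\{\|x\|\le Cs\}}$ gives $[K_{r_i}-K_r]_r\le C\log(r_i/r)$. When $N_i=m$, Lemma 1 bounds its contribution by

$$C\frac mn\log\frac{h(m)}{h(n)}\le C\frac mn\cdot\frac{\log(n/m)}{\log(m+2)}\le\frac C{\log n}.$$

The last inequality follows by treating $m\ge\sqrt n$ and $m<\sqrt n$ separately. All four contributions are $O(1/\log n)$. ■

For the modified procedure the second term of (12) vanishes, and $h(n)=n^{-1/(2\beta+p)}$ gives the familiar rate $n^{-\beta/(2\beta+p)}$.

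This gap is present even in the setting of [8]. The wrong decisions in the proof are given by strict inequalities. For continuous $K$ they persist when $\eta_1$ is extended to a Hölder function and the atoms are replaced by sufficiently concentrated continuous densities. The lower bound then holds for the supremum over distributions with continuous class densities.

## V. Nearest Neighbor and Orthogonal Series Procedures

Slow variation does not save the LQ procedure.

*Theorem 4:* For every sequence $k(n)$, every dimension, and every norm, procedure (3) is inconsistent for a two-class distribution with atomless $\mu$.

*Proof:* We apply Lemma 4. Let $G_n$ be the set on which both classes occur and (3) is strictly smaller for the wrong class. It is open because the distances $R_i(k)$ are continuous. Write $k_i=k(N_i)$, $R_i=R_i(k_i)$, $a=k(0.3n)$, and $b=k(0.7n)$. Note that $a\to\infty$ and $n/a\to\infty$.

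*Case 1: $b\ge2a$ for infinitely many $n$.* Take $\eta=0.6$. For these $n$, let $\nu_n$ be uniform on $\lfloor n/(6a)\rfloor$ distinct points of $S$. The points can be placed so that $\nu_n$ converges to any prescribed $\nu$.

A given atom carries $(1.8+o_P(1))a$ observations of class 1 and $(1.2+o_P(1))a$ of class 2. The event $N_2\le0.3n$ has probability tending to $1/2$, and on it $k_2\le a$ and $k_1\ge2a$. Up to an event of vanishing probability, we then have $R_2=0<R_1$ at the atom, and class 2 wins. Hence $\gamma_n(\nu_n)\ge1/2-o(1)$.

*Case 2: $b<2a$ for all large $n$.* Take $\eta=0.4$. Since $k\to\infty$, there are infinitely many $n$ with $k(0.4n)<k(0.6n)$. For these $n$, let $\nu_n$ consist of $m=\lfloor n/(15a)\rfloor$ pairs of atoms. Each pair has a light atom of mass $1/(5m)$ and a heavy atom of mass $4/(5m)$, which is the nearest other atom to the light one. Again $\nu_n$ can be made to converge to any prescribed $\nu$.

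A given light atom carries $(0.9+o_P(1))a$ observations of class 2. Its partner, at distance $u>0$ say, carries $(2.4+o_P(1))a$ observations of class 1. The event $0.3n\le N_2\le0.4n$ has probability tending to $1/2$, and on it

$$a\le k_2<k_1<2a .$$

Up to an event of vanishing probability, we then have $R_1\le u\le R_2$ at the light atom. Thus $R_1^p/k_1<R_2^p/k_2$, and class 1 wins. The light atoms have total mass $1/5$, so $\gamma_n(\nu_n)\ge1/10-o(1)$. ■

The resulting distribution is atomless and lies on a line, so distance ties have probability zero. The modified LQ procedure, which for two classes is the $(2k(n)-1)$-nearest neighbor rule [8], is consistent for it by [15].

For the OS procedure the natural candidate is the Haar system. Its modified procedure is a histogram rule and is universally consistent [4]. Its original procedure, however, fails for every $q$. Take two atoms of equal mass in different unit cubes, with $\eta_1=0.4$ and $\eta_1=1$. At the first atom, $\sum_{k\le q}g_k^2(x)$ doubles infinitely often. For infinitely many $n$, a doubling occurs between $q(0.4n)$ and $q(0.6n)$, and class 1 wins.

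The remedy is to spread each doubling over many terms, while changing the estimate only on a small set at a time. The functions which do this are Walsh wavelet packets [1].

*Theorem 5:* For every slowly varying $q$ there is a complete orthonormal system in $L^2(R^p)$ for which procedure (4) is universally consistent.

*Proof:* By slow variation,

$$\delta_j=\sup\{q(2t)/q(t)-1:\ t\ge1,\ q(t)+1\ge2^j\}\to0 .$$

Choose integers $s_j\to\infty$ with $s_0=0$, $s_{j+1}-s_j\in\{0,1\}$, and $2^{s_j}\delta_j\to0$.

We first construct a system on $[0,1)$. Let $\sigma_l(x)$ be $1$ or $-1$ according as the $l$th binary digit of $x$ is $0$ or $1$. To each $j\ge0$ and each dyadic interval $D$ of length $2^{-s_j}$, attach a *block of level $j$*, consisting of the $2^{j-s_j}$ functions

$$2^{s_j/2}\,1_D\,\sigma_{j+1}\prod_{l\in A}\sigma_l,\qquad A\subset\{s_j+1,\dots,j\}.$$

They form an orthonormal basis of the span of the Haar functions whose supports have length $2^{-j}$ and lie in $D$. List the constant $u_0=1$, and then these functions as $u_1,u_2,\dots$, level by level and block by block. The system is complete.

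Put $\Phi_b(x,y)=\sum_{l<b}u_l(x)u_l(y)$. For $2^j\le b<2^{j+1}$, the construction gives two properties.

a) If the level $j$ block whose interval contains $x$ lies entirely inside or entirely outside $\{u_l:l<b\}$, then $\Phi_b(x,\cdot)=1_I/|I|$ for a dyadic interval $I\ni x$ of length $2^{-j-1}$ or $2^{-j}$.

b) Always $\Phi_b(x,x)\ge2^j$ and $|\Phi_b(x,y)|\le\Phi_b(x,x)$. Moreover, $\Phi_b(x,y)=0$ for $|x-y|\ge2^{-s_j}$.

Partition $R^p$ into half-open unit cubes $U_1,U_2,\dots$. Interleaving the binary digits of the coordinates gives a Borel injection $\pi_m:U_m\to[0,1)$ which carries Lebesgue measure to Lebesgue measure. For $k+1=2^{m-1}(2l+1)$, let $g_k=u_l\circ\pi_m$ on $U_m$ and $g_k=0$ elsewhere. This is a complete orthonormal system in $L^2(R^p)$.

It suffices to show that each cube contributes $o(1)$ to (1). Fix a cube and identify it with its image in $[0,1)$. Let $b(t)$ be the number of its functions among $g_0,\dots,g_{q(t)}$. On the cube, (4) equals the sum of $\Phi_{b(N_i)}(x,X^i_l)$ over the observations of class $i$ in the cube.

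Choose $c=2^{-L}$ smaller than all positive $p_i$. With probability tending to one, $cn\le N_i\le n$ for all these classes. Define $j=j(n)$ by $2^j\le b(cn)<2^{j+1}$. Then $j\to\infty$ and $2^j\le q(cn)+1=O(2^j)$. Therefore

$$b(n)-b(cn)\le q(n)-q(cn)\le\big((1+\delta_j)^L-1\big)q(cn)=o(2^{j-s_j}). \tag{13}$$

For large $n$, the functions $u_l$ with $b(cn)\le l\le b(n)$ thus belong to at most two blocks. Let $A_n$ be the union of their intervals. The lengths of these intervals tend to zero, so the atomless part of $\mu$ gives $A_n$ vanishing mass.

For $x\notin A_n$, the function $\Phi_b(x,\cdot)$ is the same for all $b\in[b(cn),b(n)]$. By a), the procedure selects a most frequent class in a nonrandom dyadic interval $I_n(x)\ni x$, with

$$|I_n(x)|\to0,\qquad n|I_n(x)|\ge\frac{n}{2q(n)+2}\to\infty .$$

By martingale convergence, (5) holds with dyadic intervals in place of balls. Hence, for $\mu$-almost every $x$ and along those $n$ for which $x\notin A_n$, we have $n\mu(I_n(x))\to\infty$, and the class frequencies in $I_n(x)$ tend in probability to $\eta_i(x)$. By dominated convergence, the atomless part of $\mu$ contributes $o(1)$.

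Finally let $x$ be an atom of $\mu$. Divide (4) by $n\Phi_{b(N_i)}(x,x)$. By b), the quotient differs from the fraction of observations equal to $(i,x)$ by at most the fraction of observations $y$ with $0<|y-x|<2^{-s_j}$. It therefore tends in probability to $\eta_i(x)\mu(\{x\})$. By (13),

$$0\le\Phi_{b(n)}(x,x)-\Phi_{b(cn)}(x,x)\le2^{s_j+1}\big(b(n)-b(cn)\big)=o(2^j).$$

Since $\Phi_{b(cn)}(x,x)\ge2^j$, the divisors for different classes are asymptotically equal. The decision at $x$ is thus a Bayes decision with probability tending to one. Summing over the atoms by dominated convergence completes the proof. ■

## VI. Final Remarks

Selecting the bandwidth of each class from its own observations does not restore universal consistency if, as usual, the selector is translation invariant and scale equivariant. Take equally likely classes with masses $(2/3,1/3)$ and $(1/3,2/3)$ at the points $0$ and $v$, and let $h_1,h_2>0$ be the selected bandwidths. Suppose that $P\{h_2\le h_1\}\ge1/2$ for infinitely many $n$. Shrinking class 2 toward $0$ by the factor $1/4$ divides $h_2$ by four. Class 2 then wins at $0$ with probability at least $1/2-o(1)$ along these $n$, although the Bayes decision there is class 1. In the opposite case, shrink class 1 toward $v$.

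Monotonicity of the kernel and of the smoothing sequences has been assumed throughout, and Theorem 5 does not describe all the orthonormal systems that work. Within these limits, the role of Greblicki's modification differs for the three estimates. The LQ procedure cannot be universally consistent without it. The OS procedure can be, with a specially arranged system. The RP procedure can be exactly when its kernel is continuous and its bandwidth is slowly varying, and its best distribution-free rate is then logarithmic.
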